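# A SHORT PROOF OF THE MINIMAX LOWER BOUND FOR HURST FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Hsing showed that the Hurst function of a multifractional Brownian motion, observed at $n$ regularly spaced points of the unit interval, cannot be estimated faster than $(n\log^2 n)^{-p/(2p+1)}$ uniformly over a Hölder class of order $p>1$. This paper gives a short, self-contained proof of their theorem that also covers $p=1$. Freezing the Hurst index within each increment reduces the covariance analysis to one row sum and one sum of variances. The same device shows that their estimator attains the rate when the scale is known and the Hurst function ranges in a compact subset of $(0,1)$, or of $(0,3/4)$ if first differences are used.

*MSC2020 subject classifications.* Primary 62G05, 62C20; secondary 60G22.

*Key words and phrases.* Fano's inequality, Kullback–Leibler divergence, minimax rate, multifractional Brownian motion.

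## 1. Introduction

The fractional Brownian motion (fBm) of Mandelbrot and Van Ness [9] describes the roughness of a random path by a single number, the Hurst index. When roughness changes over time, it is natural to replace this number by a function. The result is the multifractional Brownian motion (mBm), which goes back to [12] and [3]. We work with the harmonizable version in dimension one, normalized as in Shen and Hsing [13]. For $h,h'\in(0,1)$, put

$$
D(h)=\Big(\int_{\mathbb R}\frac{1-\cos x}{|x|^{2h+1}}\,dx\Big)^{1/2},\qquad
\mathcal D(h,h')=\frac{D^2((h+h')/2)}{2D(h)D(h')}.
$$

**DEFINITION 1.1.** Given $\sigma>0$ and a Hölder continuous $H:(0,1)\to(0,1)$, an mBm with Hurst function $H$ is a centered Gaussian process $X$ on $(0,1)$ such that

$$
\mathbb E X(t)X(u)=\sigma^2\mathcal D(H(t),H(u))\big(t^{\alpha}+u^{\alpha}-|t-u|^{\alpha}\big),\qquad \alpha=H(t)+H(u).\tag{1.1}
$$

Local estimators of $H$ were studied in [4] and [2], among others. Shen and Hsing [13, Theorem 3.1] proved a minimax lower bound for the problem, and they matched it with a local polynomial estimator. Upper bounds for a related process, the Itô-mBm, appear in [10]. The only earlier proof of the lower bound known to us is that of [13]. Its main step is an estimate of the Kullback–Leibler (KL) divergence between an mBm and Brownian motion. That estimate is outlined in [13, Section 8.1], and the covariance analysis behind it is deferred to a supplement.

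This paper proves the lower bound in full without estimating the individual covariances of the mBm increments. We split each increment into an fBm increment with frozen index and a remainder. The covariances of the frozen parts are given by an exact integral, and for the remainders it is enough to add up variances.

Several ingredients are borrowed. From [13] we keep the bump perturbations of $H\equiv1/2$, the passage to normalized increments, and the reduction of the KL divergence to a Frobenius norm. The two-parameter fractional field and its regularity in the index are standard; see [1] and [8, Proposition 2.1]. The splitting of an increment is familiar from stochastic calculus for the mBm [8, 11]. The use of Fano's method without a packing set follows [5]; see also [6]. Our contribution is the observation that a trace bound on the remainder suffices for the statistical problem. No result of [13] is used in the proofs.

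Section 2 introduces the field and the estimator. Section 3 states the lower bound and, as a complement, the matching upper bound. Section 4 discusses the method and its scope, and Section 5 contains the proofs.

## 2. Basic formulation

The data are $X(t_i)$, where $t_i=(i-1/2)/n$ for $i=1,\dots,n$. Their law is denoted by $\mathbb P_H$, and by $\mathbb P_0$ in the Brownian case $H\equiv1/2$. The scale $\sigma$ is known. For $p\ge1$ and $M>0$, let $\mathcal H_p(M)$ consist of the $\lfloor p\rfloor$ times differentiable functions $H:(0,1)\to(0,1)$ with

$$
|H^{(\lfloor p\rfloor)}(t)-H^{(\lfloor p\rfloor)}(u)|\le M|t-u|^{p-\lfloor p\rfloor},\qquad t\ne u.
$$

We write $\|\cdot\|_s$ for the norm of $L^s(0,1)$, and $\|\xi\|=(\mathbb E\xi^2)^{1/2}$ for a random variable $\xi$. The operator and Frobenius norms of a matrix are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The constant $C$ may change from line to line.

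### 2.1. The fractional field

The next lemma lets time and the Hurst index vary separately.

**LEMMA 2.1.** *The function $\mathcal D$ is smooth, and $0<\mathcal D\le1/2$. There is a centered Gaussian field $Z$ on $[0,1]\times(0,1)$ with*

$$
\mathbb E Z(t,h)Z(u,h')=\mathcal D(h,h')\big(t^{h+h'}+u^{h+h'}-|t-u|^{h+h'}\big).\tag{2.1}
$$

*It is infinitely differentiable in $h$ in mean square. For each compact interval $J\subset(0,1)$ and integer $r\ge1$, there is a constant $C$ such that, for $h\in J$ and $t\neq u$ in $[0,1]$,*

$$
\|\partial_h^rZ(t,h)\|\le C,\tag{2.2}
$$

$$
\|\partial_h^r\{Z(t,h)-Z(u,h)\}\|\le C|t-u|^h\big(1+\big|\log|t-u|\big|\big)^r.\tag{2.3}
$$

By (1.1) and (2.1), we may take $X(t)=\sigma Z(t,H(t))$. Of the derivative estimates, the lower bound needs only (2.2) with $r=1$.

### 2.2. The estimator of Shen and Hsing

This subsection is used only for the upper bound. Fix an integer $q$ with $1\le q\le p$, let $c_k=(-1)^k\binom qk$ for $0\le k\le q$, and define

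$$
\Delta_i=\sum_{k}c_kX(t_{i+k}),\qquad g(h)=-\frac12\sum_{k\ne l}c_kc_l|k-l|^{2h},
$$

$$
G_n(h)=-2h\log n+\log\sigma^2+\log g(h)+\mathbb E\log\chi_1^2,\qquad h\in(0,1).
$$

We check in Section 5.2 that $g>0$ and that $G_n$ is strictly decreasing for large $n$. Extend $G_n^{-1}$ by the value $0$ above the range of $G_n$ and by the value $1$ below it.

Let $K$ be a continuous nonnegative kernel with support $[-1,1]$, and let $b>0$ be a bandwidth. Let $\widehat G(t)$ be the value at $t$ of the polynomial $P$ of degree less than $p$ that minimizes

$$
\sum_{i=1}^{n-q}K\Big(\frac{t_i-t}{b}\Big)\{\log\Delta_i^2-P(t_i)\}^2.
$$

The estimator is $\widehat H(t)=G_n^{-1}(\widehat G(t))$.

## 3. Asymptotic properties

Throughout, $r_n=(n\log^2n)^{-p/(2p+1)}$. We begin with the lower bound.

**THEOREM 3.1.** *Let $p\ge1$, $M>0$ and $\gamma\in(0,1)$. There is a $\delta>0$, depending only on $p$, $M$ and $\gamma$, such that for every $s\in[1,\infty]$,*

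$$
\liminf_{n\to\infty}\ \inf_{\widetilde H_n}\ \sup_{H\in\mathcal H_p(M)}\mathbb P_H\big(\|\widetilde H_n-H\|_s>\delta r_n\big)>\gamma,
$$

*where the infimum runs over all estimators based on $X(t_1),\dots,X(t_n)$.*

**REMARKS.**

(i) For $p>1$ and $s<\infty$, this is Theorem 3.1 of [13].

(ii) The bound also holds when $\sigma$ is unknown, since that only enlarges the model.

(iii) The Hurst functions in the proof converge uniformly to $1/2$. The supremum may therefore be restricted to functions with values in any fixed neighborhood of $1/2$.

The second result is the rate optimality asserted in Remark (ii) after Theorem 3.4 of [13].

**THEOREM 3.2.** *Let $\widehat H$ be as in Section 2.2, with $1\le q\le p$ and $b=(n\log^2n)^{-1/(2p+1)}$. Let $J=[\eta,\eta']\subset(0,1)$, and assume that $\eta'<3/4$ if $q=1$. There are constants $C$ and $n_0$ such that*

$$
\mathbb E_H\{\widehat H(t)-H(t)\}^2\le Cr_n^2
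$$

*for all $n\ge n_0$, all $t\in(0,1)$ and all $H\in\mathcal H_p(M)$ with values in $J$.*

**REMARK.** No neighborhood of $t=0$ is excluded, so the bound can be integrated over $(0,1)$. If $\eta<1/2<\eta'$, the two theorems show that $r_n$ is the minimax rate in $L^s$, $1\le s\le2$, over the class in Theorem 3.2.

## 4. Discussions and extensions

### 4.1. Comparison with the original proof

The proof in [13] reduces to showing that the covariance matrix of the normalized increments is close to the identity. An entry of that matrix is a mixed difference of (1.1), in which $H$ varies in the prefactor and in all three exponents. Once the indices are frozen, the prefactor is no longer differenced and the terms $t^\alpha$ and $u^\alpha$ cancel exactly. Everything else is handled by the single matrix inequality (5.8), which needs no decay of correlations. The Varshamov–Gilbert bound and the multiple testing theorem [14, Theorem 2.5] are replaced by a binomial tail bound and Jensen's inequality.

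Proposition 5.1 below takes the place of [13, Proposition 8.1]. It treats only $H\ge1/2$, which is all the theorem requires. In that case it is sharper, because the Lipschitz constant of $H$ carries no logarithm in either the hypothesis or the conclusion. This is why $p=1$ is allowed. These comparisons refer to the main text of [13]; we have not consulted its supplement.

We do not treat the limit distributions in [13], nor its upper bounds for higher dimensions or unknown $\sigma$.

### 4.2. Nongridded data

The proof of Theorem 3.1 uses the design only through the fact that the gaps $t_i-t_{i-1}$, with $t_0=0$, are of order $1/n$. It therefore applies to any design whose gaps lie in $[1/(\Lambda n),\Lambda/n]$ for a fixed $\Lambda$. Only the constants change, and $\delta$ then depends on $\Lambda$ as well.

## 5. Proofs

Dividing the data by $\sigma$, we assume that $\sigma=1$. We write $h_i=H(t_i)$, so that $X(t_i)=Z(t_i,h_i)$.

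### 5.1. Proof of Theorem 3.1

Since $\|\cdot\|_s\ge\|\cdot\|_1$, it suffices to treat $s=1$. Fix a smooth function $\kappa\ge0$ with compact support in $(0,1)$ and integral one. Let $m=\lceil(n\log^2n)^{1/(2p+1)}\rceil$. For a small constant $\tau>0$, define

$$
H_\omega(t)=\frac12+\tau m^{-p}\sum_{j=1}^m\omega_j\,\kappa(mt-j+1),\qquad\omega\in\{0,1\}^m,
$$

and write $\mathbb P_\omega=\mathbb P_{H_\omega}$. In this argument, constants depend only on $p$.

The bumps have disjoint supports. Hence $0\le H_\omega-1/2\le C\tau m^{-p}$ and $|H_\omega'|\le C\tau$. Moreover, with $k=\lfloor p\rfloor$,

$$
|H_\omega^{(k)}(t)-H_\omega^{(k)}(u)|\le C\tau m^{k-p}\min(1,m|t-u|)\le C\tau|t-u|^{p-k}.
$$

Thus $H_\omega\in\mathcal H_p(M)$ when $\tau$ is small and $n$ is large. Since $m^{-p}\log n\to0$, Proposition 5.1 below also applies for small $\tau$ and large $n$. It gives

$$
\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le C\tau^2(nm^{-2p}\log^2n+1)\le C_1\tau^2m.\tag{5.1}
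$$

Given an estimator $\widetilde H_n$, consider the events

$$
E_\omega=\{\|\widetilde H_n-H_\omega\|_1\le\tau m^{-p}/8\}.
$$

We have $\|H_\omega-H_{\omega'}\|_1=\tau m^{-p-1}\sum_j|\omega_j-\omega_j'|$. If $E_\omega$ and $E_{\omega'}$ both occur, then $\omega$ and $\omega'$ therefore differ in at most $m/4$ coordinates. Consequently, at every sample point,

$$
2^{-m}\sum_\omega\mathbf 1_{E_\omega}\le\mathbb P\{\mathrm{Bin}(m,1/2)\le m/4\}\le e^{-m/8}.\tag{5.2}
$$

The last step is Hoeffding's inequality [7], $\mathbb P\{\mathrm{Bin}(m,1/2)\le m/2-x\}\le e^{-2x^2/m}$ for $x\geq 0$.

By Jensen's inequality and $\log(1+x)\le x$,

$$
\begin{aligned}
\frac m8\,\mathbb P_\omega(E_\omega)-\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)
&=\mathbb E_\omega\log\Big(e^{(m/8)\mathbf 1_{E_\omega}}\frac{d\mathbb P_0}{d\mathbb P_\omega}\Big)\\
&\le\log\mathbb E_0\,e^{(m/8)\mathbf 1_{E_\omega}}\le e^{m/8}\,\mathbb P_0(E_\omega).
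\end{aligned}
$$

Averaging over $\omega$ and using (5.1) and (5.2), we obtain

$$
2^{-m}\sum_\omega\mathbb P_\omega(E_\omega)\le8C_1\tau^2+8/m.
$$

So for every estimator there is an $\omega$ with $\mathbb P_\omega(E_\omega^c)\ge1-8C_1\tau^2-8/m$. Decrease $\tau$, if necessary, so that $8C_1\tau^2<1-\gamma$. Since $m\to\infty$ and $m^{-p}/r_n\to1$, the theorem follows with $\delta=\tau/9$. $\square$

It remains to justify (5.1).

**PROPOSITION 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, and suppose that*

$$
\tfrac12\le H\le\tfrac12+a,\qquad|H(t)-H(u)|\le L|t-u|,\qquad a\log n+L\le c.
$$

*Then $\mathbb P_H$ and $\mathbb P_0$ are equivalent, and*

$$
\mathrm{KL}(\mathbb P_H\|\mathbb P_0)\le C(na^2\log^2n+L^2).
$$

**PROOF.** We take $c\le1/8$, so that $a\le1/4$ and $L\le1$. The constants below do not depend on $c$. Put $t_0=0$, $X(0)=0$ and $h_0=h_1$. The interval $I_i=(t_{i-1},t_i)$ has length $\ell_i\in[1/(2n),1/n]$. The variables

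$$
Y_i=\ell_i^{-1/2}\{X(t_i)-X(t_{i-1})\},\qquad i=1,\dots,n,
$$

are an invertible linear transformation of the data. Their law is $N(0,I)$ under $\mathbb P_0$ and, say, $N(0,\Sigma)$ under $\mathbb P_H$. Write $Y_i=U_i+V_i$, where

$$
U_i=\frac{Z(t_i,h_i)-Z(t_{i-1},h_i)}{\sqrt{\ell_i}},\qquad
V_i=\frac{Z(t_{i-1},h_i)-Z(t_{i-1},h_{i-1})}{\sqrt{\ell_i}}.\tag{5.3}
$$

These variables are jointly Gaussian, so $U=A\xi$ and $V=B\xi$ for some matrices $A,B$ and one standard normal vector $\xi$.

*The frozen part.* By (2.1), $\mathbb EU_i^2=\ell_i^{2h_i-1}$, and so

$$
0\le1-\mathbb EU_i^2\le2a\log(2n).\tag{5.4}
$$

Let $i\ne j$ and $\alpha=h_i+h_j\in[1,1+2a]$. The first two terms of (2.1) cancel in $\mathbb EU_iU_j$. Writing the mixed difference of the third term as an integral gives

$$
\mathbb EU_iU_j=\frac{\mathcal D(h_i,h_j)\,\alpha(\alpha-1)}{\sqrt{\ell_i\ell_j}}\int_{I_i}\int_{I_j}|x-y|^{\alpha-2}\,dy\,dx.
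$$

The factor in front lies in $[0,4an]$, and the integrand is at most $|x-y|^{-1}$. If $x\in I_i$ is at distance $v$ from an endpoint of $I_i$, the integral of $|x-y|^{-1}$ over the points $y\in(0,1)$ beyond that endpoint is at most $\log(1/v)$. Therefore

$$
\sum_{j\ne i}|\mathbb EU_iU_j|\le8an\int_0^{1/n}\log(1/v)\,dv=8a(1+\log n).\tag{5.5}
$$

The operator norm of a symmetric matrix is at most its largest absolute row sum. Thus (5.4) and (5.5) yield

$$
\|AA^T-I\|_{\rm op}\le Ca\log n,\qquad\text{and hence}\qquad\|A\|_{\rm op}\le C.\tag{5.6}
$$

*The remainder.* We have $|h_i-h_{i-1}|\le L\ell_i$. By (2.2) with $J=[1/2,3/4]$,

$$
\|B\|_F^2=\sum_i\mathbb EV_i^2\le C\sum_i\frac{(L\ell_i)^2}{\ell_i}\le CL^2.\tag{5.7}
$$

Since $\Sigma=(A+B)(A+B)^T$, it follows that

$$
\|\Sigma-AA^T\|_F\le2\|A\|_{\rm op}\|B\|_F+\|B\|_F^2\le CL.\tag{5.8}
$$

*The divergence.* For $n\times n$ matrices, $\|\cdot\|_{\rm op}\le\|\cdot\|_F\le\sqrt n\,\|\cdot\|_{\rm op}$. So (5.6) and (5.8) give

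$$
\|\Sigma-I\|_{\rm op}\le C(a\log n+L),\qquad\|\Sigma-I\|_F\le C(\sqrt n\,a\log n+L).
$$

If $c$ is small enough, the eigenvalues $\lambda_i$ of $\Sigma-I$ lie in $[-1/2,1/2]$. Then $\Sigma$ is nonsingular, and

$$
\mathrm{KL}(\mathbb P_H\|\mathbb P_0)=\frac12\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac12\sum_i\lambda_i^2=\frac12\|\Sigma-I\|_F^2.\qquad\square
$$

**PROOF OF LEMMA 2.1.** The function $D$ is positive, and it is smooth by differentiation under the integral. The Cauchy–Schwarz inequality gives $\mathcal D\le1/2$. Regard $L^2(\mathbb R;\mathbb C)$ as a real Hilbert space with inner product $\operatorname{Re}\int f_1\bar f_2$, and put

$$
f_{t,h}(x)=\frac{e^{\mathrm itx}-1}{\sqrt2\,D(h)\,|x|^{h+1/2}}.
$$

The real part of $(e^{\mathrm itx}-1)(e^{-\mathrm iux}-1)$ is

$$
(1-\cos tx)+(1-\cos ux)-\{1-\cos((t-u)x)\}.
$$

Rescaling $x$ in each term shows that $\langle f_{t,h},f_{u,h'}\rangle$ is the right-hand side of (2.1). We may thus define $Z(t,h)$ as an isonormal Gaussian process evaluated at $f_{t,h}$.

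For $h\in J=[\eta,\eta']$,

$$
|\partial_h^rf_{1,h}(x)|\le C(1+|\log|x||)^r\min\big(|x|^{1/2-\eta'},|x|^{-1/2-\eta}\big),
$$

and the right-hand side is square integrable. Hence $h\mapsto Z(1,h)$ is smooth in mean square. By (2.1), the processes $h\mapsto Z(t,h)-Z(u,h)$ and $h\mapsto|t-u|^hZ(1,h)$ have the same covariance. Leibniz's rule now gives (2.3). Taking $u=0$ and noting that $Z(0,h)=0$ gives (2.2). $\square$

The proof of Theorem 3.1 is now complete.

### 5.2. Proof of Theorem 3.2

Here $n$ is large, and constants depend only on $p,M,q,J$ and $K$. The Taylor polynomial of $H$ of degree $\lfloor p\rfloor$ at $1/2$ is within $M$ of $H$, so its coefficients are bounded. It follows that the derivatives of $H$ up to order $\lfloor p\rfloor$ are bounded by $C$. Consequently, both $H$ and $\log g(H)$ differ from their Taylor polynomials of degree $\lceil p\rceil-1$ at $t$ by at most $Cb^p$ within distance $b$ of $t$. The positivity of $g$ used here is verified in the first step.

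*Inversion.* Expanding $|\sum_kc_ke^{\mathrm ikx}|^2$ and using $\sum_kc_k=0$, we find that

$$
g(h)=\frac1{2D^2(h)}\int_{\mathbb R}\frac{|1-e^{\mathrm ix}|^{2q}}{|x|^{2h+1}}\,dx>0,\qquad h\in(0,1).
$$

The finite sum defining $g$ is analytic on $\mathbb R$, and $g(0)=\frac12\sum_kc_k^2>0$. If $g(1)=0$, then $g'/g\to-\infty$ as $h\uparrow1$. In either case $g'/g$ is bounded above on $(0,1)$, so $G_n'\le-\log n$ for large $n$. Hence

$$
|\widehat H(t)-H(t)|\le|\widehat G(t)-G_n(H(t))|/\log n.\tag{5.9}
$$

*The frozen part.* In analogy with (5.3), write

$$
W_i:=n^{h_i}\Delta_i=U_i+V_i,\qquad U_i=n^{h_i}\sum_kc_kZ(t_{i+k},h_i).
$$

By (2.1),

$$
\mathbb EU_iU_j=-\mathcal D(h_i,h_j)\sum_{k,l}c_kc_l|i-j+k-l|^{h_i+h_j}.
$$

Up to sign, the sum is a difference of order $2q$ of $|x|^{h_i+h_j}$. Applying the mean value theorem when $|i-j|>q$, we get

$$
\mathbb EU_i^2=g(h_i),\qquad|\mathbb EU_iU_j|\le C(1+|i-j|)^{2\eta'-2q}.\tag{5.10}
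$$

The last bound is square summable in $j$, because $\eta'<q-1/4$.

*The remainder.* Since $\sum_kc_k=0$,

$$
n^{-h_i}V_i=\sum_kc_kZ(t_i,h_{i+k})+\sum_kc_k\int_{h_i}^{h_{i+k}}\partial_h\{Z(t_{i+k},h)-Z(t_i,h)\}\,dh.
$$

The first sum is a $q$th difference, with step $1/n$, of $u\mapsto Z(t_i,H(u))$. By (2.2) and the chain rule, its norm is at most $Cn^{-q}$. By (2.3) and $|h_{i+k}-h_i|\le C/n$, the second sum has norm at most $Cn^{-1-h_i}\log n$. Thus $\|V_i\|\le C(n^{\eta'-q}+n^{-1}\log n)$. We claim that

$$
\mathbb EV_i^2\le Cn^{-1/2},\qquad|\mathbb EU_iV_i|\le Cn^{-1/2}.\tag{5.11}
$$

The first bound follows from $\eta'<q-1/4$. For $q\ge2$, the second follows from the Cauchy–Schwarz inequality. For $q=1$, (2.1) gives $\mathbb EU_iV_i=n^{2h_i}\{F(h_{i+1})-F(h_i)\}$, where

$$
F(h)=\mathcal D(h_i,h)\big(t_{i+1}^{h_i+h}-t_i^{h_i+h}+n^{-h_i-h}\big).
$$

Since $t_i\ge1/(2n)$, the mean value theorem in $t$ shows that $|F'(h)|\le C(n^{-1}+n^{-2h_i})\log n$ for $h$ between $h_i$ and $h_{i+1}$. Hence $|\mathbb EU_iV_i|\le C(n^{2\eta'-2}+n^{-1})\log n$. As $\eta'<3/4$ in this case, (5.11) follows.

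We conclude that $\mathbb EW_i^2=g(h_i)+O(n^{-1/2})$, which is bounded away from zero. Since $W_i$ is centered Gaussian,

$$
\mathbb E\log\Delta_i^2=G_n(h_i)+O(n^{-1/2}).\tag{5.12}
$$

*Bias.* This step is the usual analysis of local polynomial weights (cf. [14, Section 1.6]). Put $z_i=(t_i-t)/b$, $S=\{i\le n-q:|z_i|\le1\}$ and $v(z)=(1,z,\dots,z^{\lceil p\rceil-1})^T$. Then $\#S\le3nb$ and $\widehat G(t)=\sum_{i\in S}w_i\log\Delta_i^2$, where

$$
w_i=\frac{K(z_i)}{nb}\,v(0)^T\Gamma^{-1}v(z_i),\qquad\Gamma=\frac1{nb}\sum_{i\in S}K(z_i)v(z_i)v(z_i)^T.
$$

The points $z_i$ fill at least one of $[-1,0]$ and $[0,1]$ with mesh $1/(nb)\to0$. The integral of $Kvv^T$ over either interval is positive definite. So $\|\Gamma^{-1}\|_{\rm op}\le C$ and $|w_i|\le C/(nb)$, uniformly in $t$. Least squares reproduces polynomials of degree less than $p$. The Taylor bounds above and (5.12) therefore give

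$$
|\mathbb E\widehat G(t)-G_n(H(t))|\le C(b^p\log n+n^{-1/2}).\tag{5.13}
$$

*Variance.* Let $\Sigma_W,\Sigma_U,\Sigma_V$ be the covariance matrices of $W,U,V$ restricted to $S$. In the positive semidefinite order, $0\preceq\Sigma_W\preceq2\Sigma_U+2\Sigma_V$, and the Frobenius norm is monotone on positive semidefinite matrices. By (5.10) and (5.11),

$$
\|\Sigma_W\|_F\le2\|\Sigma_U\|_F+2\operatorname{tr}\Sigma_V\le C\big(\sqrt{nb}+b\sqrt n\big)\le C\sqrt{nb}.
$$

For a standard bivariate normal pair $(\xi,\xi')$ with correlation $\rho$, the orthonormal Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_k(\xi)\mathrm{He}_l(\xi')=\rho^k\mathbf 1_{\{k=l\}}$. The function $\log x^2$ is even and square integrable under the normal law, so its expansion contains only even degrees. This gives

$$
|\operatorname{Cov}(\log W_i^2,\log W_j^2)|\le C\operatorname{Corr}(W_i,W_j)^2\le C(\mathbb EW_iW_j)^2.
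$$

It follows that

$$
\operatorname{Var}\widehat G(t)\le C(nb)^{-2}\|\Sigma_W\|_F^2\le C/(nb).\tag{5.14}
$$

Combining (5.9), (5.13) and (5.14), we arrive at

$$
\mathbb E\{\widehat H(t)-H(t)\}^2\le C\Big(b^{2p}+\frac1{nb\log^2n}\Big)=2Cr_n^2.\qquad\square
$$
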